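# Random hyperplane forests: affine-invariant learning without a smoothing parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1998, Devroye, Györfi and Krzyżak showed that consistent regression is possible without a smoothing parameter. However, their estimator and its successors converge at logarithmic rates and depend on the coordinate system. Affine-invariant estimators, in turn, have needed either a smoothing parameter or a shape constraint on the distribution.

We show that one classical data structure removes these limitations together. A *random hyperplane tree* in $\mathbb R^d$ cuts each cell by the hyperplane through $d$ of its sample points, until fewer than $d$ remain. We average such trees over random orderings of the whole sample, with no subsampling or pruning. For every $d\ge2$, the resulting density estimator is $L^1$-consistent for *every density*. The regression estimator *interpolates* the data and is consistent for bounded regression functions whenever the covariate has a density. For Hölder targets and densities bounded above and below on a convex body, both converge at a *polynomial rate*.

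The cause is the invariance itself. Averaging over linear maps strictly contracts $L^2(\mathbb R^d)$ when $d\ge2$. This forces the leaves of two trees at the same query to be almost disjoint, so the forest smooths even though no tree does.

## 1. Introduction

Local averaging is the basic tool of nonparametric learning. Kernel estimators, nearest-neighbour rules and histograms all predict from the observations near a query. They require two choices: a *geometry*, which says what "near" means, and a *smoothing parameter*, which says how near.

Either choice can be avoided on its own. The Hilbert kernel estimator has no bandwidth (Devroye et al., 1998), and the nearest-neighbour rule of Biau et al. (2012) is unaffected by affine changes of coordinates. However, to our knowledge, no estimator was known to avoid both choices while remaining consistent for all densities. Moreover, the known estimators that avoid the smoothing parameter in this generality pay with logarithmic rates.

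This paper settles both questions using random hyperplane trees (Devroye et al., 2009). Our contributions are the following.

- **Decay of overlap.** In Subsection 5.1, we prove that the normalized overlap between the cell of a random point and any set chosen independently of the cuts decays exponentially with depth (Theorem 6). Subsection 5.2 extends this from uniform to non-uniform densities.
- **Shape of the leaves.** In Subsection 5.3, we show that typical leaves shrink polynomially, but polynomially more slowly than the cells of a grid (Corollary 9).
- **Regression.** In Subsection 6.2, we prove that the fully grown forest is consistent for every covariate density. Its rate is polynomial for Hölder regression functions and densities bounded above and below on a convex body, with no smoothness assumed of the density (Theorem 11).
- **Density estimation.** In Subsection 6.3, we prove that the same trees give a density estimator that is $L^1$-consistent for every density, again with a polynomial rate under regularity (Theorem 12).

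We prove that the rate exponents are positive. We do not compute them, and we do not claim that they are minimax.

Section 2 reviews earlier work and states the problem, and Section 3 fixes notation. Sections 4, 5 and 6 develop the algorithmic, geometric and statistical parts of the argument. Section 7 concludes.

## 2. What it means to learn without a smoothing parameter, and why it is hard

### 2.1 Existing estimators and their limits

**Estimators without a bandwidth.** The Hilbert kernel estimator weights $X_i$ by $|x-X_i|^{-d}$. It is consistent for bounded responses whenever the covariate has a density (Devroye et al., 1998), and its excess risk is of order $1/\log n$ (Mitra and Sire, 2021). Its counterpart for densities converges pointwise but is not integrable (Devroye and Krzyżak, 1999). Singular kernels can interpolate at the minimax rate once a bandwidth is restored (Belkin et al., 2019).

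**Fully grown forests.** The layered nearest-neighbour estimator (Biau and Devroye, 2010) and fully grown median forests (Arnould et al., 2023) are consistent for $d\ge2$. Their slow convergence is unavoidable. For densities bounded above and below on a cube, Lin and Jeon (2006) showed that axis-parallel forests with label-independent splits and bounded leaf size, grown on the full sample, have risk at least of order $(\log n)^{-(d-1)}$.

**Affine-invariant estimators.** The rule of Biau et al. (2012) needs a number of neighbours $k$ with $k\to\infty$ and $k/n\to0$. The log-concave maximum likelihood estimator (Cule et al., 2010) needs no parameter, but can converge only to a log-concave density.

**Random hyperplane trees.** Their depth was analysed by Devroye et al. (2009) and Devroye and King (2011). Hyperplane trees that are stopped early are discussed as classifiers by Devroye et al. (1996, Chapter 20), and we claim no novelty for the qualitative fact that their cells shrink. We know of no statistical analysis of the fully grown forest.

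### 2.2 What should we ask for?

Any estimator can be declared parameter-free by fixing its bandwidth as a function of $n$. To exclude this, we require three properties.

1. **Autonomy.** Every node runs the same program on its own points. It is not told the sample size, its depth or a length scale. This is the cellular condition of Biau and Devroye (2013).
2. **Full growth.** Every tree partitions the original feature space, uses the whole sample, and leaves a bounded number of points in each leaf.
3. **Affine invariance.** An invertible affine map of the sample transforms the estimate in the corresponding way.

**Problem.** Is there a forest with these properties that is consistent for every density? Can it converge at a polynomial rate?

The difficulty is that a leaf holds too few points to average out noise. Different trees must therefore use different points, although they share the sample and the query. Round leaves would all use the same few nearest neighbours. Thus shape regularity, which governs the accuracy of a single local average (Bettinger et al., 2026), has to fail.

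## 3. Notations and auxiliary facts

### 3.1 Notations

Throughout, $d\ge2$ and $n>d$. The pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d. The query $X\in\mathbb R^d$ has law $\mu$ with density $f$, and $\eta(x)=\mathbb E[Y\mid X=x]$. The points are almost surely in general position, and we ignore null events.

We identify an absolutely continuous law with its density. We write $\nu_A$ for $\nu$ conditioned on $A$, and $u_A$ for the uniform density on $A$, with $u_A=0$ if $A$ is unbounded. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R^d)$. Thus

$$\langle\sqrt{\mu_A},\sqrt{\mu_D}\rangle=\frac{\mu(A\cap D)}{\sqrt{\mu(A)\mu(D)}}.\tag{1}$$

Let $\mathrm{TV}$ denote total variation distance. Put $\tau(A)=\mathrm{TV}(\mu_A,u_A)$ for bounded $A$, and $\tau(A)=1$ otherwise.

A density is *$\kappa$-flat* on a bounded open convex set if it vanishes outside the set and its supremum there is at most $\kappa$ times its infimum. Conditioning on a convex subset preserves this property.

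Positive constants $c,C$ may change between occurrences. They depend only on $d$ and on the fixed quantities in the hypotheses, such as $\kappa$, the support and Hölder constants.

### 3.2 Auxiliary facts

The first fact underlies the exact classification and decision tree algorithms of He and Little (2023) and He (2025).

**Fact A.** *Given $N>d$ points in general position and a halfspace $H$ whose boundary avoids them, some hyperplane through $d$ of the points has a side that agrees with $H$ on the other $N-d$.*

Indeed, consider the affine functions that are nonnegative at the points in $H$ and nonpositive at the others. They form a nonzero pointed polyhedral cone in $\mathbb R^{d+1}$. A function on an extreme ray vanishes at $d$ of the points and, by general position, at no others.

**Fact B.** *If a convex body has width $w$ in some direction, the marginal of its uniform law in that direction has density at most $d/w$.*

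This holds because the body contains two cones over any section, with heights summing to $w$.

**Fact C** (Blaschke–Petkantschin formula; Schneider and Weil, 2008, Section 7.2). *The hyperplane through $d$ independent draws from a density $\nu$ has density*

$$p_\nu(h)=c_d\int_{h^d}\operatorname{vol}_{d-1}\big(\operatorname{conv}(z_1,\dots,z_d)\big)\prod_{i=1}^d\nu(z_i)\,dz_1\cdots dz_d$$

*with respect to the motion-invariant measure $dh$ on hyperplanes.*

Finally, if $\nu$ is a density on a bounded set $A$ and $D$ ranges over a finite partition of $A$, then

$$\sum_D\nu(D)\,\mathrm{TV}(\nu_D,u_D)\le2\,\mathrm{TV}(\nu,u_A).\tag{2}$$

This follows by summing $\int_D|\nu-\nu(D)u_D|\le\int_D|\nu-u_A|+|\nu(D)-u_A(D)|$.

## 4. Algorithmic foundation

### 4.1 Definition of the forest

**Definition 1.** Random hyperplane tree. For an open convex cell $A$ and a list of points in $A$, define

$$\begin{aligned}
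\mathit{tree}(A,xs)&=\mathit{Leaf}(A,xs)&&\text{if }|xs|<d,\\
\mathit{tree}(A,ps+\!\!+xs)&=\mathit{Node}\big(\mathit{tree}(A^+,xs^+),\,(A,ps),\,\mathit{tree}(A^-,xs^-)\big)&&\text{if }|ps|=d.
\end{aligned}$$

Here $+\!\!+$ is concatenation, $A^\pm$ are the open parts into which the hyperplane through the *pivots* $ps$ cuts $A$, and $xs^\pm$ are the sublists lying in them. For a permutation $\pi$, let $\mathcal T_\pi=\mathit{tree}(\mathbb R^d,[X_{\pi(1)},\dots,X_{\pi(n)}])$.

Equivalently, points arrive one at a time. Each is stored in the current leaf containing it, and a leaf splits into two empty children as soon as it holds $d$ points. A point *meets* $x$ if it arrives in the current leaf of $x$. Two properties follow.

- **Deletion.** Deleting points that do not meet $x$ changes neither the successive cells of $x$ nor the points that meet $x$.
- **Incidence.** The closure of a leaf contains the pivots of its parent. Each sample point lies in the closure of at most two leaves, because at most one cutting hyperplane passes through it.

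**Definition 2.** Forest estimators. Let $\pi_1,\dots,\pi_M$ be independent uniform permutations. For $M=\infty$, averages over them mean expectations over $\pi$.

A *leaf rule* is a measurable choice of weights $w_i(x,\pi)\ge0$ that sum to one, do not depend on the labels, and are supported on the sample points in the closed leaf of $x$ in $\mathcal T_\pi$. A query on a boundary may use any adjacent leaf. Let $A_\pi(i)$ be the cell of the node that stores $X_i$. Define

$$\hat\eta(x)=\frac1M\sum_{j=1}^M\sum_{i=1}^nw_i(x,\pi_j)Y_i,\qquad\hat f=\frac1M\sum_{j=1}^M\frac1n\sum_{i=1}^nu_{A_{\pi_j}(i)}.$$

One leaf rule gives equal weights. Another selects the nearest point of the closed leaf in the Mahalanobis distance of the sample covariance. Both are affine invariant. With the second, $\hat\eta=Y_i$ on a neighbourhood of each $X_i$, so the forest interpolates.

The integral of $\hat f$ can be less than one because of unbounded cells. Normalizing it at most doubles the $L^1$ error.

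For the analysis, feed the infinite list $X_1,X_2,\dots$ to the program. Let $\mathcal T_k$ be the tree after $k$ arrivals and $L_k(x)$ its leaf containing $x$. Let $A_t(x)$ be the cell of $x$ at depth $t$ in the infinite tree. Along this path, each cell $A$ is cut through $d$ fresh draws from $\mu_A$.

### 4.2 Random pivots can imitate any halfspace

We combine Fact A with the union bound used in sample compression (Littlestone and Warmuth, 1986).

**Lemma 3.** Imitation. *For each $\varepsilon\in(0,1)$ there is $p(d,\varepsilon)>0$ such that, for every density $\nu$ and halfspace $H$, the following has probability at least $p(d,\varepsilon)$: the hyperplane through $d$ draws from $\nu$ has a side $H'$ with $\nu(H\triangle H')\le\varepsilon$.*

*Proof.* Call this probability $P$, and draw $N$ points. A side at distance more than $\varepsilon$ from $H$ agrees with $H$ on $N-d$ independent points with probability at most $(1-\varepsilon)^{N-d}$. Fact A therefore gives

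$$1\le\binom Nd\left[P+2(1-\varepsilon)^{N-d}\right].$$

Choose $N$ with $2\binom Nd(1-\varepsilon)^{N-d}\le1/2$. ∎

### 4.3 Mass and diameter of the leaves

**Lemma 4.** Leaf mass. *For every density, $v_k:=\mathbb E\,\mu(L_k(X))\le C/k$, where $C$ depends only on $d$.*

*Proof.* We have $v_k=\mathbb E\sum_A\mu(A)^2$, summed over the leaves of $\mathcal T_k$. Add $\ell$ further points. A leaf of mass at least $d/\ell$ receives at least $d$ of them with probability at least $1/2$. The other leaves contribute at most $d/\ell$ to the sum.

Condition on the pivots of $\mathcal T_k$ and on the leaf of $\mathcal T_k$ containing each other point. Those other points are then independent, with laws $\mu_A$. Apply Lemma 3 to a halving halfspace. With probability at least $p=p(d,1/4)$, a split gives each child at least a quarter of the mass, which reduces the sum by at least $\frac38\mu(A)^2$. With $c_0=3p/16$, we obtain

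$$v_{k+\ell}\le(1-c_0)v_k+c_0d/\ell.$$

Take $C=8d/c_0$. The claim is trivial for $k<4/c_0$. Otherwise set $\ell=\lceil c_0k/4\rceil\le c_0k/2$. By induction,

$$v_k\le\frac{(1-c_0)C}{(1-c_0/2)k}+\frac{4d}k\le\frac Ck.\qquad∎$$

By Cauchy–Schwarz, any family of at most $j$ leaves of $\mathcal T_k$, chosen without looking at $X$, satisfies

$$\mathbb P(X\text{ lies in one of them})\le\sqrt{jv_k}\le C\sqrt{j/k}.\tag{3}$$

**Lemma 5.** Shrinking. *Let $\delta_k=\mathbb E\,\tau(L_k(X))$.*

*(a) For every density, $\operatorname{diam}L_k(X)\to0$ in probability and $\delta_k\to0$.*

*(b) If $f$ is $\kappa$-flat on $\Omega$, then $\mathbb P(\operatorname{diam}L_k(X)>k^{-c})\le Ck^{-c}$. If $f$ is also Hölder on $\Omega$, then $\delta_k\le Ck^{-c}$.*

*Proof. Step 1: conditional variances decrease.* Let $\varphi$ be a continuous, strictly increasing function of one coordinate. Suppose that under $\nu=\mu_A$ it has variance $V>0$, and that $\mathbb E_\nu|\varphi-\mathbb E_\nu\varphi|\ge\lambda\sqrt V$.

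The halfspace $H=\{\varphi>\mathbb E_\nu\varphi\}$ satisfies $\operatorname{Cov}(\varphi,1_H)\ge\lambda\sqrt V/2$. If $\nu(H\triangle H')\le\lambda^2/16$, Cauchy–Schwarz gives $\operatorname{Cov}(\varphi,1_{H'})\ge\lambda\sqrt V/4$. Splitting by $H'$ reduces the mean conditional variance by $\operatorname{Cov}(\varphi,1_{H'})^2/\operatorname{Var}(1_{H'})\ge\lambda^2V/4$. By Lemma 3, the expected reduction is at least $c(d,\lambda)V$.

Let $X'$ be a second draw from $\mu_{A_t(X)}$. It also has law $\mu$.

For (a), take $\varphi=\arctan(x_j)/\pi$. Its range has length one, so $\lambda=\sqrt\varepsilon$ is admissible whenever $V\ge\varepsilon$. The expected reductions are summable over depths, so the variance in $A_t(X)$ tends to zero in probability. This holds for each coordinate. By tightness, $|X-X'|\to0$ in probability.

For (b), take $\varphi=x_j$. Its conditional density is at most $\kappa d/w$ by Fact B, where $w\ge\sqrt V$ is the width of $A\cap\Omega$. Hence $\lambda=1/(4\kappa d)$ is always admissible, and $\mathbb E|X-X'|^2\le C\gamma^t$ for some $\gamma<1$.

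*Step 2: from variances to diameters.* For $0<r\le s\le1$ and $R,T>0$, we claim

$$\begin{aligned}\mathbb P\big(A_t(X)\not\subset B(X,s)\big)\le{}&\mathbb P(|X|>R)+\mathbb P(f(X)>T)+\frac{\operatorname{vol}B(0,R+1)}T\\&+\frac{2dT^2r}s+\mathbb P(|X-X'|\ge r).\end{aligned}$$

The third term bounds the total mass of cells with $\mu(A)<\operatorname{vol}(A\cap B(0,R+1))/T$. Suppose $X$ lies in any other cell $A$, with $|X|\le R$ and $A\not\subset B(X,s)$. Then $A\cap B(X,s)$ has width at least $s$ in some direction, so Fact B gives

$$\operatorname{vol}(A\cap B(X,r))\le\frac{2dr}s\operatorname{vol}(A\cap B(X,s))\le\frac{2dr}s\,T\mu(A).$$

The conditional probability that $|X-X'|<r$ and $f(X')\le T$ is thus at most $2dT^2r/s$. This proves the claim.

For (a), fix $s$ and choose $R,T,r,t$ in that order. For (b), fix $R$ with $\Omega\subset B(0,R)$ and take $s=1/T=\gamma^{t/12}$, $r=\gamma^{t/3}$. The bound becomes $C\gamma^{t/12}$.

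Now take $t=\lfloor\frac12\log_2k\rfloor$. At most $2^t$ leaves have depth less than $t$. By (3), $L_k(X)\subset A_t(X)$ except with probability $Ck^{-1/4}$. Both diameter statements follow.

*Step 3: local uniformity.* For a bounded cell, $\mu(A)\tau(A)$ is half the $L^1(A)$ distance between $f$ and its average on $A$. Hence, for any integrable $g$,

$$\delta_k\le\mathbb P(\operatorname{diam}L_k(X)>s)+\|f-g\|_1+\int\sup_{|y-x|\le s}|g(y)-g(x)|\,dx.$$

For (a), approximate $f$ by a continuous $g$ with compact support. For (b), take $g=f$. If $f$ is $\beta$-Hölder on $\Omega$, the integral is at most $C(s^\beta+s)$, where the second term comes from the boundary of $\Omega$. ∎

## 5. Geometric foundation

We now measure how much the possible cells of a point have in common. For the tree driven by a density $\nu$, define

$$\psi_t(\nu,x)=\mathbb E\sqrt{\nu_{A_t(x)}}\in L^2(\mathbb R^d),\qquad\alpha_t(\nu)=\int\|\psi_t(\nu,x)\|\,\nu(dx).$$

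The expectation is over the cuts, with $x$ fixed. It averages unit vectors, so $\alpha_t\le1$. By (1), $\|\psi_t(\nu,x)\|$ bounds the expected normalized overlap of $A_t(x)$ with any fixed set. In Subsections 5.1 and 5.2, $\nu$ lives on a convex set $A$, which we take as the root cell.

### 5.1 Random cuts and the affine group

The next theorem is in the spirit of the results of Kesten (1959) on non-amenable groups and Furstenberg (1963) on random matrix products. Bárány et al. (1996) used the latter to show that barycentric subdivision flattens triangles. Our cells change their combinatorial type, so they do not form a product of independent matrices, and we argue directly.

**Theorem 6.** Exponential decay of overlap. *There are $C$ and $\rho<1$, depending only on $d\ge2$, such that $\alpha_t(u_A)\le C\rho^t$ for every bounded open convex set $A$.*

*Proof.* Write $\psi_t(A,x)=\psi_t(u_A,x)$ and $a_t=\sup_A\alpha_t(u_A)$. An invertible affine map $\phi$ with linear part $g$ acts unitarily on $L^2$ by $U_\phi F=|\det g|^{-1/2}F\circ\phi^{-1}$. The cutting rule commutes with $\phi$, so

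$$\psi_t(\phi A,\phi x)=U_\phi\,\psi_t(A,x).\tag{4}$$

In particular, $\alpha_t(u_A)$ is affine invariant. It takes a common value $s_t\le a_t$ on all simplices.

*Step 1: a contracting average.* Let $\Gamma=\operatorname{diag}(2,\frac12,1,\dots,1)$, and let $P$ be the orthogonal projection onto radial functions. We use the standard spherical-function estimate. For radial $F_1,F_2$, polar coordinates and Cauchy–Schwarz in the radius give

$$|\langle U_\Gamma F_1,F_2\rangle|\le\theta\,\|F_1\|\,\|F_2\|,\qquad\theta=\mathbb E|\Gamma^{-1}\omega|^{-d/2},$$

where $\omega$ is uniform on the unit sphere. The polar formula for the volume of an ellipsoid gives $\mathbb E|\Gamma^{-1}\omega|^{-d}=\det\Gamma=1$. Since $|\Gamma^{-1}\omega|$ is not constant, $\theta<1$.

Let $g=O_1\Gamma O_2g_0$ with independent factors. Here $O_1,O_2$ are Haar orthogonal matrices, and $g_0$ is uniform on a small closed ball of invertible matrices. Then $g$ has a bounded density with compact support in $GL_d$. Since $\mathbb EU_{O_i}=P$,

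$$\|\mathbb EU_g\|\le\|PU_\Gamma P\|\le\theta.\tag{5}$$

*Step 2: the cuts contain this average.* By John's theorem and affine invariance, assume $B(0,1)\subset A\subset B(0,d)$. Fix an open simplex $\Delta$, with ordered vertices, so small that $g(\Delta-z)\subset B(0,1/4)$ for all $z\in\Delta$ and all $g$ in the support. Let $\xi$ be uniform in $\Delta$ and independent of $g$. For $|x|<1/2$, let $Q_x$ be the law of the simplex

$$D=x+g(\Delta-\xi).$$

It contains $x$ and lies in $A$. We claim that, for some $q=q(d)>0$,

$$\operatorname{Law}(A_{d+1}(x))\ge q\,Q_x.\tag{6}$$

All these simplices belong to a compact family of nondegenerate simplices that does not depend on $A$ or $x$. The first $d+1$ cuts on the path of $x$ have joint density $\prod_ip_{u_{A_{i-1}}}(h_i)$, where $A_{i-1}$ is the cell left by the preceding cuts.

Suppose $h_1,\dots,h_{d+1}$ are the facet hyperplanes of such a simplex $D$. Then $D\subset A_{i-1}\subset B(0,d)$, the section $A_{i-1}\cap h_i$ contains the relative interior of the $i$-th facet, and $A_{d+1}=D$. By Fact C, the joint density at this tuple is at least some $q_1(d)>0$.

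On the other hand, the vertex tuple of $D$ is an invertible linear image of $(g,x-g\xi)$, whose density is bounded uniformly in $x$. Passing from vertices to facet hyperplanes is a diffeomorphism onto its image, with Jacobian bounded below on our compact family. So under $Q_x$ the facet tuple has density at most some $q_2(d)$. This proves (6) with $q=q_1/q_2$.

*Step 3: recursion.* The Markov property gives $\psi_{t+d+1}(A,x)=\mathbb E\,\psi_t(A_{d+1}(x),x)$. By (4), $\psi_t(D,x)$ is the translate by $x$ of $U_g\psi_t(\Delta-\xi,0)$. As $g$ and $\xi$ are independent, (5) yields

$$\int\|\psi_t(D,x)\|\,dQ_x=s_t,\qquad\Big\|\int\psi_t(D,x)\,dQ_x\Big\|\le\theta s_t.$$

Separate the component $qQ_x$ in (6), and apply the triangle inequality to the remainder:

$$\|\psi_{t+d+1}(A,x)\|\le\mathbb E\|\psi_t(A_{d+1}(x),x)\|-q(1-\theta)s_t\,1_{\{|x|<1/2\}}.$$

Integrate over $x$ uniform in $A$, and put $q'=q(2d)^{-d}$. Given its cell, $x$ is uniform in that cell, and the cell is a simplex with probability at least $q'$. Therefore

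$$\alpha_{t+d+1}(u_A)\le(1-q')a_t+q's_t-q'(1-\theta)s_t\le\big(1-q'(1-\theta)\big)a_t.$$

Take the supremum over $A$ and iterate. ∎

### 5.2 Extension to non-uniform densities

Identity (4) relates only uniform laws. We transfer its consequence to other densities in two ways.

**Lemma 7.** Nearly uniform densities. *Let $\nu$ be a density on a bounded open convex set $A$, and let $\varepsilon=\mathrm{TV}(\nu,u_A)$. Then $\alpha_t(\nu)\le C(\rho^t+t\sqrt\varepsilon)$ for $t\ge1$.*

*Proof.* Let $X\sim\nu$, with cells $A_j=A_j(X)$ driven by $\nu$. By (2), $\mathbb E\,\mathrm{TV}(\nu_{A_j},u_{A_j})\le2\varepsilon$ for every $j$. We make three replacements in the definition of $\alpha_t(\nu)$.

First, replace $\sqrt{\nu_{A_t}}$ by $\sqrt{u_{A_t}}$. Since $\|\sqrt p-\sqrt{p'}\|^2\le2\,\mathrm{TV}(p,p')$, this costs at most $2\sqrt\varepsilon$.

Second, for each $x$, couple its path with the path driven by uniform pivots. While both are at $A_j$, their next pivots can be made equal except with probability $d\,\mathrm{TV}(\nu_{A_j},u_{A_j})$. Averaged over $X$, the coupling fails with probability at most $2dt\varepsilon$. This costs at most $4dt\varepsilon$.

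Third, replace the law of $X$ by $u_A$, at cost at most $\varepsilon$. What remains is $\alpha_t(u_A)$, and Theorem 6 applies. ∎

A flat density need not be close to uniform. However, a bounded martingale shows that it can noticeably alter the law of only a few cuts along a path.

**Lemma 8.** Flat densities. *If $\nu$ is $\kappa$-flat on $A$, then $\alpha_t(\nu)\le C\rho_\kappa^t$, where $C$ and $\rho_\kappa<1$ depend only on $d$ and $\kappa$.*

*Proof.* Fix $\varepsilon>0$. Call a cell $D$ *bad* if $\|p_{\nu_D}-p_{u_D}\|_1>\varepsilon$. Write $h^+$ for either side of $h$.

*Step 1: a bad cell is detected by its cut.* We claim that, for some $c_\varepsilon>0$ depending only on $d,\kappa,\varepsilon$, every bad cell satisfies

$$\int\big(\nu_D(h^+)-u_D(h^+)\big)^2p_{\nu_D}(h)\,dh\ge c_\varepsilon.\tag{7}$$

Otherwise there are bad pairs $(D_j,\nu_j)$, with $\nu_j$ being $\kappa$-flat on $D_j$, for which the integral tends to zero. Both quantities are affine invariant, so assume $B(0,1)\subset D_j\subset B(0,d)$. Along a subsequence, $D_j$ converges to a convex body $D$, and the uniformly bounded functions $r_j=\nu_j-u_{D_j}$ converge weakly in $L^2$ to some $r$. This $r$ is supported in $D$ and has integral zero.

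By Fact C, $\liminf p_{\nu_j}(h)>0$ for each $h$ meeting the interior of $D$. Fatou's lemma gives $\int_{h^+}r=0$ for almost all such $h$. By continuity and the support of $r$, this holds for every halfspace. Hence $r=0$ by the Cramér–Wold theorem.

Let $\mathcal R$ be the Radon transform, which integrates a function over hyperplanes. The operator $\mathcal R^*\mathcal R$ is convolution with a multiple of $|x|^{-1}$ (Natterer, 1986, Chapter II). This kernel is locally integrable for $d\ge2$, so $\mathcal R$ is compact on $L^2(B(0,d))$. Thus $\mathcal R(\varphi r_j)\to0$ in $L^2(dh)$ for every continuous $\varphi$.

Approximate the simplex volume in Fact C, uniformly on $B(0,d)^d$, by finite sums of products $\prod_i\varphi_i(z_i)$. For each product, the integral in Fact C becomes $\prod_i\mathcal R(\varphi_i\nu_j)(h)$. Its factors are uniformly bounded and supported on a fixed set of finite measure. Replacing $\nu_j$ by $u_{D_j}$ therefore changes it by $o(1)$ in $L^1(dh)$. It follows that $\|p_{\nu_j}-p_{u_{D_j}}\|_1\to0$, a contradiction.

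*Step 2: few cells are bad.* Let $X\sim\nu$. The ratio $u_A(A_t(X))/\nu(A_t(X))$ is a martingale for the history of cuts and cells, with values in $[1/\kappa,\kappa]$. Given the cell $D$ and its cut $h$, the increment has conditional variance at least $\kappa^{-2}(\nu_D(h^+)-u_D(h^+))^2$.

By (7), from any stopping time onward, the expected number of bad cells is at most $\kappa^4/c_\varepsilon$. Applying Markov's inequality repeatedly shows that the total number $N$ of bad cells on the path has an exponential tail.

*Step 3: change of measure.* For fixed $x$, the first $t$ cuts have likelihood ratio

$$W_t=\prod_{j<t}\frac{p_{\nu_{A_j}}(h_{j+1})}{p_{u_{A_j}}(h_{j+1})}$$

with respect to the uniformly driven cuts. Each factor is at most $\kappa^d$. At a cell that is not bad, its conditional mean under the $\nu$-driven law is at most $1+\kappa^d\varepsilon$. Dividing each factor by the applicable bound gives a supermartingale. So, with $X\sim\nu$,

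$$\mathbb P(W_t>\rho^{-t/2})\le\mathbb P(N>\varepsilon t)+\big(\sqrt\rho\,\kappa^{d\varepsilon}(1+\kappa^d\varepsilon)\big)^t.$$

For a small fixed $\varepsilon$, this decays exponentially. On the complementary event we have the pointwise inequality

$$\mathbb E\big[\sqrt{\nu_{A_t(x)}}\,;\,W_t\le\rho^{-t/2}\big]\le\sqrt\kappa\,\rho^{-t/2}\,\psi_t(u_A,x).$$

Since $\nu\le\kappa u_A$, Theorem 6 gives $\alpha_t(\nu)\le C\kappa^{3/2}\rho^{t/2}+\mathbb P(W_t>\rho^{-t/2})$. ∎

### 5.3 The shape of the leaves

A regular grid with $k$ cells has diameters of order $k^{-1/d}$. Our leaves are polynomially longer.

**Corollary 9.** Elongation. *If $f$ is $\kappa$-flat on $\Omega$, then with probability at least $1-Ck^{-c}$,*

$$k^{-1/d+c}\le\operatorname{diam}(L_k(X)\cap\Omega)\le k^{-c}.$$

*Proof.* The upper bound is Lemma 5. For the lower bound, let $r=k^{-1/d+\gamma}$ and $t_0=\lfloor\frac12\log_2k\rfloor$. There are at most $k+1$ leaves. Together with (3), this shows that $L_k(X)$ has depth at least $t_0$ and mass at least $k^{-1-\gamma}$, except with probability $Ck^{-1/4}+2k^{-\gamma}$.

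If such a leaf meets $\Omega$ in a set of diameter less than $r$, then (1) gives

$$\sum_{t\ge t_0}\big\langle\sqrt{\mu_{A_t(X)}},\sqrt{\mu_{B(X,r)}}\big\rangle\ge ck^{-(d+1)\gamma/2}.$$

The left side has expectation at most $\sum_{t\ge t_0}\alpha_t(\mu)\le C\rho_\kappa^{t_0}$. Apply Markov's inequality with $\gamma$ small. ∎

## 6. Statistical foundation

### 6.1 Two trees grown from one sample

Section 5 concerns independent cuts, whereas our trees share their points. The deletion property bridges this gap.

Let $F_k$ be the first cell on the path of $X$ created after the $k$-th arrival. For all $k\ge\sqrt n$ and $t\ge1$,

$$\mathbb E\,\alpha_t(\mu_{F_k})\le C(\varrho^t+t\zeta)\tag{8}$$

with either of the following choices.

- **Any density:** $\varrho=\rho$ and $\zeta=\delta_{\lceil\sqrt n\rceil}^{1/2}$. This follows from Lemma 7, because (2) gives $\mathbb E\,\tau(F_k)\le2\delta_{\lceil\sqrt n\rceil}$. For unbounded cells, use $\alpha_t\le1=\tau$.
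- **A $\kappa$-flat density:** $\varrho=\rho_\kappa$ and $\zeta=0$, by Lemma 8.

Set

$$b=8+\frac{6\log2}{\log(1/\varrho)},\qquad S=\big\lfloor(\zeta+1/n)^{-1/b}\big\rfloor,\qquad m=\lceil n/S\rceil.$$

By Lemma 5, $S\to\infty$ for every density. For a flat density, $S=\lfloor n^{1/b}\rfloor$. We assume $n$ is large enough that $S\ge2$. Note that $S^b\le n$ and $S^b\zeta\le1$.

Let $\pi,\pi'$ be independent uniform permutations, and let $I,I'$ be the sets of their first $m$ indices. Let $L,L'$ be the leaves of $X$ in the two trees after $m$ arrivals.

**Proposition 10.** Almost disjoint leaves. *We have*

$$\mathbb E\min\{1,\ n\mu(L\cap L')+n\mu(L)\mu(L')\}\le C\,\frac{\log S}S.$$

*Proof.* Put $t_0=\lceil3\log S/\log(1/\varrho)\rceil$ and $k=\lceil n/(2^{t_0}S^3)\rceil$. Since $2^{t_0}S^3\le S^{b/2}$, we have $\sqrt n\le k\le m$.

Call positions $k+1,\dots,m$ of $\pi$ the *middle* positions. By Lemma 4, the expected number of middle points that meet $X$ is $\sum_{j=k}^{m-1}v_j\le C\log S$. We discard four events.

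1. One of $\mu(L),\mu(L')$ exceeds $S/m$. This has probability at most $C/S$, by Lemma 4.
2. More than $S$ middle points meet $X$. This has probability at most $C\log S/S$.
3. A middle point that meets $X$ has its index in $I'$. As $\pi'$ is independent of the first tree, this has probability at most $(m/n)\,C\log S\le C\log S/S$.
4. The leaf $L$ has mass at most $S/m$ and lies at most $t_0$ levels below the leaf of $X$ at time $k$. Such leaves have total mass at most $2^{t_0}(k+1)S/m\le3/S$.

Now condition on $\pi,\pi'$ and form a new list. It consists of the first $k$ points of $\pi$, then the middle points with indices outside $I'$, then infinitely many new draws from $\mu$. This list is i.i.d. and independent of $X$. Let $F^0$ be its first cell on the path of $X$ created after time $k$, and let $F^1,F^2,\dots$ be the following cells.

Condition further on $X$, on the points indexed by $I'$, and on the new list up to the creation of $F^0$. This determines $L'$ and $F^0$. The cell $F^0$ is empty at its creation, and the rest of the list is still i.i.d. Hence

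$$\mathbb E\big\langle\sqrt{\mu_{F^t}},\sqrt{\mu_{L'}}\big\rangle\le\mathbb E\|\psi_t(\mu_{F^0},X)\|=\mathbb E\,\alpha_t(\mu_{F_k}).$$

The equality holds because $F^0$ is the cell of $X$ in a partition independent of $X$.

Outside the four events, the deletion property shows that $L=F^t$ for some $t_0\le t\le S$. Also $n\sqrt{\mu(L)\mu(L')}\le S^2$. By (1) and (8), the expected contribution of $n\mu(L\cap L')$ is at most

$$CS^2\sum_{t=t_0}^S(\varrho^t+t\zeta)\le C(S^{-1}+S^4\zeta)\le C/S.$$

Finally, outside the first event, $n\mu(L)\mu(L')\le S^4/n\le1/S$. ∎

### 6.2 Regression

**Theorem 11.** Consistency and rate of the fully grown forest. *Let $d\ge2$, let $\eta$ be bounded, and let $\operatorname{Var}(Y\mid X)\le\sigma^2$. The following hold for every leaf rule.*

*(a) If $X$ has a density and $M\to\infty$ as $n\to\infty$, then $\mathbb E(\hat\eta(X)-\eta(X))^2\to0$.*

*(b) If $f$ is $\kappa$-flat on $\Omega$ and $\eta$ is $\beta$-Hölder on $\Omega$, then for some $c=c(d,\kappa,\beta)>0$,*

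$$\mathbb E(\hat\eta(X)-\eta(X))^2\le Cn^{-c}+\sigma^2/M.$$

*Proof.* Let $\chi_n$ be the probability that the closed leaves of $X$ in $\mathcal T_\pi$ and $\mathcal T_{\pi'}$ share a sample point. The weights do not depend on the labels, so the noise terms are conditionally independent and centred. Expanding the squared weights, and applying Jensen's inequality to the bias, gives

$$\mathbb E(\hat\eta(X)-\eta(X))^2\le\sigma^2\Big(\frac1M+\chi_n\Big)+\mathbb E\max_{i\le n:\,X_i\in\overline{L_n(X)}}(\eta(X_i)-\eta(X))^2.\tag{9}$$

*Variance.* The points indexed by $I$ touch at most $2m$ leaves of $\mathcal T_\pi$. By (3), a shared point has its index in $I$ with probability at most $CS^{-1/2}$. The same holds for $I'$.

Any other shared point lies in $\overline L\cap\overline{L'}$. Given the permutations, $X$, and the points indexed by $I\cup I'$, the other points are i.i.d. So this case has probability at most $\mathbb E\min\{1,n\mu(L\cap L')\}$. Proposition 10 now gives

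$$\chi_n\le CS^{-1/2}.$$

*Bias.* In case (b), the last term of (9) is at most $Cn^{-c}$ by Lemma 5(b).

In case (a), we use the approximation argument of Stone (1977). Scale so that $|\eta|\le1$, and let $g$ be Lipschitz with $|g|\le1$. With $g$ in place of $\eta$, the last term of (9) tends to zero by Lemma 5(a). Each point touches at most two leaves, so Cauchy–Schwarz gives

$$\mathbb E\max_{i\le n:\,X_i\in\overline{L_n(X)}}(\eta-g)^2(X_i)\le\sqrt{2nv_n\,\mathbb E(\eta-g)^4(X)}\le C\|\eta-g\|_{L^2(\mu)}.$$

The limit superior of the bias term is therefore at most $C\|\eta-g\|_{L^2(\mu)}$, which can be made arbitrarily small. ∎

For binary labels, thresholding the interpolating forest at $1/2$ gives a classifier with zero training error whose expected error tends to the Bayes error.

The condition $d\ge2$ cannot be removed. On the line, all trees have the same leaves, so the forest averages at most two labels.

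### 6.3 Density estimation

**Theorem 12.** Universal $L^1$ consistency and rate. *Let $d\ge2$.*

*(a) For every density $f$, if $M\to\infty$ as $n\to\infty$, then $\mathbb E\|\hat f-f\|_1\to0$.*

*(b) If $f$ is $\kappa$-flat and $\beta$-Hölder on $\Omega$, then for some $c=c(d,\kappa,\beta)>0$,*

$$\mathbb E\|\hat f-f\|_1\le Cn^{-c}+M^{-1/2}.$$

*Proof.* By Lemma 5, it suffices to prove

$$\mathbb E\|\hat f-f\|_1\le4\delta_{\lceil\sqrt n\rceil}+4n^{-1/2}+M^{-1/2}+CS^{-1/8}.\tag{10}$$

*Step 1: reduction to a ratio.* Replace each $u_{A_\pi(i)}$ by $\mu_{A_\pi(i)}$. The $j$-th arrival is stored in its own leaf at time $j-1$, so the expected $L^1$ cost is at most $\frac2n\sum_{j<n}\delta_j$. By (2), $\delta_j\le2\delta_k$ for $j\ge k$. This gives the first two terms of (10).

The estimate from one tree is now $fG_\pi$, where

$$G_\pi(x)=\frac1n\sum_{j=1}^n\frac{1\{X_{\pi(j)}\text{ meets }x\}}{\mu(L^\pi_{j-1}(x))}$$

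and $L^\pi_j(x)$ is the leaf of $x$ after $j$ arrivals in the order $\pi$. From now on, evaluate at $x=X$.

Given $X$ and the past, each summand has mean one. The second moment of the $j$-th summand is at most the number of leaves at time $j-1$, hence at most $j$. So $\mathbb EG_\pi=1$ and $\mathbb E(G_\pi-1)^2\le1$.

Let $\overline G$ be the expectation of $G_\pi$ over $\pi$ alone. Replacing the average of $M$ trees by $\overline G$ costs at most $M^{-1/2}$. It remains to bound $\mathbb E|\overline G-1|$.

*Step 2: truncation.* Put $T=S^{1/4}$. Let $Z_\pi$ be the minimum of $T$ and the part of $G_\pi$ with $j>m$. Then $0\le Z_\pi\le G_\pi$ and $\mathbb EZ_\pi\ge1-m/n-2/T$. With $\overline Z$ denoting the expectation over $\pi$,

$$\mathbb E|\overline G-1|=2\,\mathbb E(1-\overline G)_+\le2\sqrt{\mathbb E(1-\overline Z)^2}=2\sqrt{1-2\,\mathbb EZ_\pi+\mathbb EZ_\pi Z_{\pi'}}.\tag{11}$$

*Step 3: decoupling.* From each ordering, delete the points after position $m$ whose indices lie in $I\cup I'$. Let $Z,Z'$ be the recomputed values of $Z_\pi,Z_{\pi'}$, keeping the factor $1/n$. By the deletion property, the values are unchanged except with probability

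$$2\,\frac mn\sum_{j=m}^{n-1}v_j\le C\,\frac{\log S}S.$$

Condition on $\pi,\pi'$, $X$, and the points indexed by $I\cup I'$. The remaining points are i.i.d., so $Z$ and $Z'$ each have conditional mean at most one.

For each remaining point, let $U_i=X_i$ if $X_i\in L$, and let $U_i$ be a blank symbol otherwise. Define $U_i'$ in the same way from $L'$. Then $Z$ is a function of $(U_i)$ and $Z'$ is a function of $(U_i')$.

Compare the law of $(U_i,U_i')$ with the product of its marginals. Its excess mass is at most $\mu(L\cap L')$ where both entries are blank, and also where neither is. It is at most $\mu(L)\mu(L')$ in each of the other two cases. Summing over $i$, the two sequences are within total variation distance $2n\mu(L\cap L')+2n\mu(L)\mu(L')$ of being independent.

Since all these values lie in $[0,T]$, Proposition 10 gives

$$\mathbb EZ_\pi Z_{\pi'}\le1+CT^2\,\frac{\log S}S.$$

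The expression under the last square root in (11) is thus at most $4/S+4/T+CT^2\log S/S\le CS^{-1/4}$. This proves (10). ∎

## 7. Conclusion

Fully grown random hyperplane trees have no length scale, no preferred axes and no knowledge of the sample size. In every dimension $d\ge2$, averaging them over orderings of the sample nevertheless gives consistent regression and density estimation for every density. Under standard regularity the rates are polynomial, so the logarithmic barrier of Lin and Jeon does not extend to these forests. Affine invariance makes the leaves long and thin, and it makes the leaves of different trees overlap very little.

Two questions remain. The exponent obtained from our proof is small and not explicit, and the true exponent is unknown even in the plane. Our argument also uses a density in $\mathbb R^d$, and we do not know for which distributions on lower-dimensional surfaces the regression forest is consistent.
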